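\documentclass[pre,twocolumn,floatfix]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem*{Rem}{Remark}

\newcommand{\eM}{$\epsilon$-machine}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Alphabet}{\mathcal{A}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\AvgU}{\mathcal{U}}
\newcommand{\Future}{\overrightarrow{X}}
\newcommand{\hmu}{h_\mu}

\begin{document}

\title{A Short Proof of Asymptotic Synchronization for Finite-State Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Travers and Crutchfield proved that an observer of a nonexact finite-state
source learns its state exponentially fast. We give a short, elementary proof
of their theorem. A single function of the observer's belief bounds both the
state entropy and the probability of guessing the state wrongly, and its mean
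shrinks by a fixed factor with each block of output. The proof treats exact and
nonexact sources alike and gives explicit constants.
\end{abstract}

\maketitle

\section{Introduction}

In Refs.~\cite{TCexact,TCasym} Travers and Crutchfield studied how an observer
learns the hidden state of a finite \eM\ from its output. The harder case is
that of nonexact machines, where no finite word reveals the state with
certainty. Their Nonexact Machine Synchronization Theorem
\cite[Thm.~1]{TCasym} says that the uncertainty left after $L$ symbols is
nevertheless exponentially small in $L$, outside an event of exponentially
small probability. Here, we derive the whole theorem from one inequality. If
$\Phi_L$ is the observer's belief at time $L$ and
$V(\phi)=\sum_{i\neq j}\sqrt{\phi_i\phi_j}$, then
$\Ex V(\Phi_{L+n})\leq\rho\,\Ex V(\Phi_L)$ for some fixed $n$ and $\rho<1$.

The original proof passes through an entropy-rate formula, a qualitative
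synchronization result, two auxiliary machines, and a large-deviation bound for
Markov chains. Berlinkov \cite{Berl14} gave another treatment, which applies
that bound to an automaton on pairs of states. The shortest earlier argument we
know is Wieczy\'nski's \cite[Lemma~24]{Wiec26}. It bounds the mean probability
of a wrong guess, uniformly over a class of machines, by selecting a most
probable state path and considering pairs of paths that end in different
states. A bound for two states whose paths never merge also appears in
Ref.~\cite{Pred26}. The proof below selects no path, follows no pairs of paths,
and needs no conversion from error probability to entropy.

The function $V$ is borrowed from quantum measurement theory. Cardona,
Sarlette, and Rouchon \cite{Card18} used it as a Lyapunov function, and Amini,
Bompais, and Pellegrini \cite[Sec.~3]{Amin23} showed that it contracts over
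blocks of measurements. Their alternatives are fixed invariant subspaces,
whereas the states of an \eM\ move and merge. Our contribution is to notice
that this motion cannot increase $V$, so that their calculation proves the
synchronization theorem.

Section~\ref{sec:Background} gives the definitions.
Section~\ref{sec:Picture} describes how a belief is updated and why square
roots are useful. Section~\ref{sec:Theorem} states and proves the theorem.
Section~\ref{sec:Consequences} draws the consequences for state uncertainty and
prediction, and Sec.~\ref{sec:Conclusion} notes the limits of the method.

\section{Background}
\label{sec:Background}

The setting and terminology are those of Ref.~\cite{TCasym}. None of the
results of that paper are used.

\subsection{Machines}

\begin{Def}
A \emph{hidden Markov machine} has states $\sigma_1,\ldots,\sigma_N$, a finite
alphabet $\Alphabet$, and nonnegative $N\times N$ matrices $T^{(x)}$,
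$x\in\Alphabet$, whose sum is stochastic and irreducible. From state $\sigma_i$
it emits $x$ and moves to $\sigma_j$ with probability $T^{(x)}_{ij}$,
independently of its earlier history.
\end{Def}

We assume $N\geq2$. The initial state $\CS_0$ has the stationary distribution,
and $X_L$ is the symbol emitted on the step from $\CS_L$ to $\CS_{L+1}$. We
write $\Future^L=X_0\ldots X_{L-1}$ and, for a word $w$:
\begin{equation*}
p_i(w)=\Pr(\Future^{|w|}=w\,|\,\CS_0=\sigma_i)~.
\end{equation*}

\begin{Def}
An \emph{\eM} is a hidden Markov machine with two further properties:
\begin{enumerate}
\item \emph{Unifilarity}: No row of any $T^{(x)}$ has more than one nonzero
entry.
\item \emph{Probabilistically distinct states}: Whenever $i\neq j$, some word
$w$ has $p_i(w)\neq p_j(w)$.
\end{enumerate}
\end{Def}

By unifilarity, a word $w$ with $p_i(w)>0$ leads from $\sigma_i$ to just one
state. We denote its index by $\delta(i,w)$.

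\subsection{Synchronization}

The observer knows the machine but sees only its output. Its \emph{belief} at
time $L$ is the random probability vector $\Phi_L$ with entries
$(\Phi_L)_i=\Pr(\CS_L=\sigma_i|\Future^L)$. We measure its uncertainty in two
ways:
\begin{equation*}
Q_L=1-\max_i\,(\Phi_L)_i \quad\mbox{and}\quad U_L=H[\Phi_L]~,
\end{equation*}
where $H$ is Shannon entropy in bits. The \emph{average state uncertainty} is
$\AvgU(L)=\Ex U_L=H[\CS_L|\Future^L]$. A machine is \emph{exact} if, almost
surely, $U_L=0$ for some $L$, and is \emph{nonexact} otherwise.

\paragraph*{Example.}
The Alternating Biased Coin (ABC) machine \cite{TCasym} switches between two
states at every step. One state emits $1$ with probability $p$, the other emits
$1$ with probability $q$, and otherwise they emit $0$. Here $0<p,q<1$ and
$p\neq q$. Both states remain possible after every word, so the machine is
nonexact.

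\subsection{Prediction}

The average uncertainty in the next symbol after $L$ observations is
$\hmu(L+1)=H[X_L|\Future^L]$. Its limit as $L\to\infty$ is the \emph{entropy
rate} $\hmu$.

\section{An Intuitive Picture}
\label{sec:Picture}

Fix a value of $\Future^L$ and let $\phi$ be the resulting belief. Let $p(w)$
be the conditional probability that the word $w$ comes next and, if $p(w)>0$,
let $\phi^w$ be the belief after it. The conditional probability of emitting
$w$ and arriving at $\sigma_k$ is then:
\begin{equation}
p(w)\,\phi^w_k=\sum_{i:\,\delta(i,w)=k}\phi_i\,p_i(w)~.
\label{eq:Update}
\end{equation}
Up to normalization, an update thus consists of two operations. The observer
\emph{reweights} each entry $\phi_i$ by $p_i(w)$, and then \emph{merges} the
entries that $w$ sends to the same state. Unifilarity ensures that no entry is
ever split.

This suggests looking for a measure of uncertainty that merging cannot increase
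and that reweighting shrinks, on average, by a fixed factor. Entropy fails the
second test. For the ABC machine with belief $(1-t,t)$ and $t$ small, the
entropy has order $t\log(1/t)$, while one more symbol lowers its mean by only
$O(t)$. The geometric mean $\sqrt{\phi_1\phi_2}$ does better. Whatever the
belief, one more symbol multiplies its expected value by exactly:
\begin{equation}
\rho_{\mathrm{ABC}}=\sqrt{pq}+\sqrt{(1-p)(1-q)}<1~.
\label{eq:ABC}
\end{equation}
For a general machine, we add up all such geometric means.

\section{The Synchronization Theorem}
\label{sec:Theorem}

The following is Thm.~1 of Ref.~\cite{TCasym}, with the same constants in both
claims and without the hypothesis of nonexactness.

\begin{The}
\label{the:Sync}
Every \eM, exact or nonexact, has constants $K>0$ and $0<\alpha<1$ such that,
for all $L\geq0$:
\begin{enumerate}
\item $\Pr(Q_L>\alpha^L)\leq K\alpha^L$, and
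\item $\Pr(U_L>\alpha^L)\leq K\alpha^L$.
\end{enumerate}
\end{The}

We show that one function of the belief contracts in mean and that it bounds
both $Q_L$ and $U_L$. Markov's inequality then gives the theorem.

Two states whose word distributions differ at one length also differ at all
greater lengths. So we may fix $n\geq1$ such that $p_1,\ldots,p_N$ are distinct
distributions on $\Alphabet^n$. Their square roots are distinct unit vectors,
and so have inner products less than $1$. Fix $0<\rho<1$ with:
\begin{equation}
\sum_{w\in\Alphabet^n}\sqrt{p_i(w)\,p_j(w)}\leq\rho~,
\mbox{ for all } i\neq j~.
\label{eq:Overlap}
\end{equation}
The left side is the Bhattacharyya coefficient of hypothesis testing
\cite{Kail67}. For any nonnegative vector $a$, define:
\begin{equation}
V(a)=\sum_{i\neq j}\sqrt{a_ia_j}
=\Big(\sum_i\sqrt{a_i}\Big)^2-\sum_i a_i~,
\label{eq:V}
\end{equation}
where the first sum is over ordered pairs.

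\begin{Lem}
\label{lem:Contract}
For all $L\geq0$:
\begin{equation*}
\Ex\big[V(\Phi_{L+n})\,\big|\,\Future^L\big]\leq\rho\,V(\Phi_L)~.
\end{equation*}
\end{Lem}

\begin{proof}
Merging entries of $a$ preserves $\sum_i a_i$ and, since
$\sqrt{s+t}\leq\sqrt s+\sqrt t$, does not increase $\sum_i\sqrt{a_i}$. Hence it
does not increase $V(a)$. In the notation of Eq.~(\ref{eq:Update}), summing
over the $w\in\Alphabet^n$ with $p(w)>0$, the conditional expectation is:
\begin{align*}
\sum_w p(w)V(\phi^w)
& \stackrel{(a)}{=}\sum_w V\big(p(w)\,\phi^w\big)\\
& \stackrel{(b)}{\leq}\sum_w\sum_{i\neq j}
  \sqrt{\phi_i\,p_i(w)\,\phi_j\,p_j(w)}\\
& \stackrel{(c)}{\leq}\rho\,V(\phi)~.
\end{align*}
Step (a) uses $V(ca)=cV(a)$ for $c>0$. Step (b) holds because, by
Eq.~(\ref{eq:Update}), $p(w)\phi^w$ arises by merging the entries
$\phi_i\,p_i(w)$. Step (c) is Eq.~(\ref{eq:Overlap}).
\end{proof}

Steps (a) and (c) are as in Ref.~\cite[Thm.~3.3]{Amin23}; step (b) is what
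adapts the calculation to \eM s. Bounds like the next one are familiar from
polar coding \cite[Ch.~4]{Saso12}.

\begin{Lem}
\label{lem:Compare}
For all $L\geq0$:
\begin{equation*}
Q_L\leq U_L\ln2\leq V(\Phi_L)\leq N-1~.
\end{equation*}
\end{Lem}

\begin{proof}
Write $\phi=\Phi_L$ and $s=\sum_i\sqrt{\phi_i}$. The inequality
$\ln y\leq y-1$, at $y=t$ and at $y=t^{-1/2}$, gives
$1-t\leq\ln(1/t)\leq2(t^{-1/2}-1)$. Put $t=\phi_i$ and average with weights
$\phi_i$, omitting zero entries:
\begin{equation*}
Q_L\leq\sum_i\phi_i(1-\phi_i)\leq U_L\ln2\leq2(s-1)~.
\end{equation*}
Finally, $2(s-1)\leq s^2-1=V(\phi)$, and $s^2\leq N$ by the Cauchy--Schwarz
inequality.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:Sync}]
Start at time $L\bmod n$, where $V\leq N-1$, and apply
Lemma~\ref{lem:Contract} to each of the next $\lfloor L/n\rfloor$ blocks:
\begin{equation}
\Ex V(\Phi_L)\leq(N-1)\,\rho^{\lfloor L/n\rfloor}~.
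\label{eq:Decay}
\end{equation}
Take $\alpha=\rho^{1/(2n)}$ and $K=2(N-1)/\rho$, so that
$\Ex[2V(\Phi_L)]\leq K\alpha^{2L}$. By Markov's inequality:
\begin{equation*}
\Pr\big(2V(\Phi_L)>\alpha^L\big)\leq K\alpha^L~.
\end{equation*}
Both claims follow, since $Q_L$ and $U_L$ are each at most $2V(\Phi_L)$ by
Lemma~\ref{lem:Compare}.
\end{proof}

\begin{Rem}
Neither irreducibility nor stationarity was used. The theorem holds, with the
same constants, for any initial distribution known to the observer.
\end{Rem}

\begin{Rem}
Expanding $\Phi_L$ in terms of the initial state bounds $\Ex V(\Phi_L)$ by a
sum over pairs of paths that have not merged. These are the pairs studied in
Refs.~\cite{Berl14,Wiec26}, so the arguments are related, and a uniform
exponential bound on $\Ex Q_L$ is already in Ref.~\cite{Wiec26}. There are two
savings here. First, $V$ depends only on the current belief, so the choice of a
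best path, its comparison with the others, and the record of which pairs have
merged are all replaced by $\sqrt{s+t}\leq\sqrt s+\sqrt t$. Second, $V$ bounds
the entropy directly, while a bound on $\Ex Q_L$ yields Claim 2 only after a
further estimate such as Fano's inequality.
\end{Rem}

\section{Consequences}
\label{sec:Consequences}

Equation~(\ref{eq:Decay}) also gives the three corollaries drawn in
Ref.~\cite{TCasym}, now with explicit constants. Throughout, $n$ and $\rho$ are
as in Eq.~(\ref{eq:Overlap}).

\subsection{Exponential Convergence of $\AvgU(L)$}

\begin{Prop}
\label{prop:AvgU}
For any \eM\ and all $L\geq0$:
\begin{equation*}
\AvgU(L)\leq\frac{N-1}{\ln2}\,\rho^{\lfloor L/n\rfloor}~.
\end{equation*}
\end{Prop}

\begin{proof}
Take expectations in Lemma~\ref{lem:Compare} and use Eq.~(\ref{eq:Decay}).
\end{proof}

\paragraph*{Example (continued).}
For the ABC machine we may take $n=1$ and $\rho=\rho_{\mathrm{ABC}}$ from
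Eq.~(\ref{eq:ABC}), and this rate cannot be improved. Consider the words of
length $2m$ with $k$ ones at even times and $k$ ones at odd times. Each is
equally likely from the two initial states, and so leaves one full bit of
uncertainty. Their total probability is $c_k^2$, where:
\begin{equation*}
c_k=\binom mk(pq)^{k/2}\big((1-p)(1-q)\big)^{(m-k)/2}~.
\end{equation*}
Since $\sum_{k=0}^m c_k=\rho^m$, the Cauchy--Schwarz inequality gives:
\begin{equation*}
\AvgU(2m)\geq\sum_{k=0}^m c_k^2\geq\frac{\rho^{2m}}{m+1}~.
\end{equation*}
Hence $\limsup_{L\to\infty}\AvgU(L)^{1/L}=\rho_{\mathrm{ABC}}$.

\subsection{Exponential Convergence of $\hmu(L)$}

\begin{Prop}
For any \eM, $\hmu=H[X_0|\CS_0]$ and, for all $L\geq0$:
\begin{equation*}
0\leq\hmu(L+1)-\hmu\leq\frac{N-1}{\ln2}\,\rho^{\lfloor L/n\rfloor}~.
\end{equation*}
\end{Prop}

\begin{proof}
The Markov property and stationarity give
$H[X_L|\Future^L,\CS_L]=H[X_0|\CS_0]$. Therefore:
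\begin{equation*}
\hmu(L+1)-H[X_0|\CS_0]=I[X_L;\CS_L|\Future^L]~.
\end{equation*}
This conditional mutual information lies between $0$ and $\AvgU(L)$. Both
statements now follow from Prop.~\ref{prop:AvgU}.
\end{proof}

The classical entropy-rate formula, which is the starting point of the proof in
Ref.~\cite{TCasym}, thus comes out as a corollary.

\subsection{Pointwise Synchronization}

\begin{Prop}
For any \eM\ and any $\beta$ with $\rho^{1/n}<\beta<1$, almost surely
$U_L\leq\beta^L$ for all sufficiently large $L$.
\end{Prop}

\begin{proof}
By Prop.~\ref{prop:AvgU}, the series $\sum_L\beta^{-L}U_L$ has finite mean. Its
terms therefore tend to $0$ almost surely.
\end{proof}

\section{Conclusion}
\label{sec:Conclusion}

We obtained exponential synchronization by using each defining property of an
\eM\ once. Distinctness of the states makes reweighting shrink $V$ on average,
and unifilarity keeps the motion of the states from increasing it.

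The same two steps show where an extension would need a new idea. With
infinitely many states and a finite alphabet, the distributions $p_i$ on
$\Alphabet^n$ come arbitrarily close to one another, so
Eq.~(\ref{eq:Overlap}) fails for every $n$ and every $\rho<1$. In a nonunifilar
machine, an update can split one entry of the belief among several states, and
this can increase $V$.

\end{document}
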